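# A converse of Clarke's inverse function theorem for subanalytic mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** For mixed complementarity problems, strong regularity of a solution is equivalent to nonsingularity of a convex set of matrices. Beyond box constraints the corresponding test is no longer necessary: even a piecewise linear homeomorphism can have singular matrices in its generalized Jacobian. We show that the equivalence is restored, in every dimension, once compositions are admitted. A subanalytic Lipschitz mapping from $\mathbb R^n$ to $\mathbb R^n$ has a Lipschitz local inverse if and only if it is locally a composition of finitely many *CD*-regular mappings. The factors are Lipschitz, and are not claimed to be subanalytic. Without subanalyticity the statement is false already in the plane. As a consequence, we characterize strong regularity for variational inequalities with strictly differentiable data over closed convex subanalytic sets. We also prove that every semialgebraic bi-Lipschitz homeomorphism of $\mathbb R^n$ is a finite composition of $(1+\varepsilon)$-bi-Lipschitz homeomorphisms. This settles the semialgebraic, and in particular the piecewise affine, case of the bi-Lipschitz factorization problem.

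**Keywords** Inverse function theorem · *CD*-regularity · Strong regularity · Variational inequality · Normal map · Bi-Lipschitz factorization · Lipschitz stratification

## 1 Introduction

The subject of this paper is the equation

$$F(z)=y, \tag{1.1}$$

where $F$ is a Lipschitz mapping from a neighborhood of $\bar z\in\mathbb R^n$ to $\mathbb R^n$, and $y$ is a parameter close to $F(\bar z)$. Our main source of such equations is the variational inequality

$$x\in\mathcal K,\qquad \langle\Phi(x),x'-x\rangle\ge0\quad\forall x'\in\mathcal K, \tag{1.2}$$

with a closed convex set $\mathcal K\subset\mathbb R^n$. It includes the mixed complementarity problem (MCP), where $\mathcal K$ is a box, as well as conic complementarity problems and Karush–Kuhn–Tucker systems. If $\Pi$ is the projection onto $\mathcal K$, the solutions of (1.2) are the points $\Pi(z)$, where $z$ is a zero of the normal map

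$$N(z)=\Phi(\Pi(z))+z-\Pi(z). \tag{1.3}$$

The generalized Jacobian $\partial F(\bar z)$ is the convex hull of all limits of Jacobians of $F$ at points tending to $\bar z$. The mapping is *CD*-regular at $\bar z$ if all matrices in $\partial F(\bar z)$ are nonsingular. By Clarke's theorem [2], (1.1) then has a locally unique solution which is Lipschitz in $y$.

Izmailov and Kurennoy [8] proved that a solution of the MCP is strongly regular exactly when the natural convex outer estimate of the generalized Jacobian of the residual mapping is nonsingular. Since $\det(DM+I-D)=\det(MD+I-D)$, this says that Clarke's condition is necessary, as well as sufficient, for the normal map of an MCP. For other sets it is not necessary, even when $\mathcal K$ is a planar cone (Example 3.1). Exact tests for invertibility of other kinds are known; see [9, 10, 14, 17]. They leave open whether invertibility can have a cause essentially different from *CD*-regularity.

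We show that for subanalytic mappings it cannot. Every Lipschitz invertible subanalytic mapping is locally a finite composition of *CD*-regular Lipschitz mappings (Theorem 3.1). Apart from one orthogonal matrix, the factors can be taken to be perturbations of the identity by contractions.

The question is close to a well-known problem of geometric analysis: is every bi-Lipschitz homeomorphism of $\mathbb R^n$ a finite composition of $(1+\varepsilon)$-bi-Lipschitz homeomorphisms? Positive answers are known for the logarithmic spiral [7], for $C^1$ diffeomorphisms of spheres [5], for certain planar multitwists [6], and outside sets of small measure [3]. We are not aware of an earlier answer for piecewise affine mappings in arbitrary dimension. Theorem 4.2 gives a positive answer for all semialgebraic homeomorphisms. The general problem is not solved here.

The proof borrows three ideas. The first is the infinite repetition argument of Anderson [1] and Mather [11]; a construction of this kind also underlies [5]. The second is the replacement of a homeomorphism by a periodic one, familiar from the torus trick; see [18]. The third is the Lipschitz stratification of Mostowski [13] and Parusiński [15]. The main new ingredient is a theorem on removable singularities, Proposition 3.1.

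Section 2 introduces the regularity conditions. Section 3 records the easy relations between them and proves the remaining one. Section 4 treats variational inequalities and global homeomorphisms.

## 2 Regularity conditions for nonsmooth equations

We write $B(z,r)$ for an open ball and $\operatorname{Lip}(h)$ for the Lipschitz constant of $h$. Composition is denoted by juxtaposition. A mapping is $L$-bi-Lipschitz on a set if it changes distances there by a factor between $1/L$ and $L$. By invariance of domain, the image of $B(z,r)\subset\mathbb R^n$ under such a mapping $F$ into $\mathbb R^n$ contains $B(F(z),r/L)$.

**Definition 2.1** A mapping $F$ is *Lipschitz invertible* at $\bar z$ if it is bi-Lipschitz on a neighborhood of $\bar z$. It is *CD-decomposable* at $\bar z$ if $F=F_m\cdots F_1$ near $\bar z$, where each $F_i$ is Lipschitz near, and *CD*-regular at, the point $F_{i-1}\cdots F_1(\bar z)$.

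**Definition 2.2** A mapping $\gamma:\mathbb R^n\to\mathbb R^n$ is *elementary* if $\operatorname{Lip}(\gamma-\mathrm{id})\le1/2$. A mapping $F$ is *$m$-factorable* on a set $X$ if

$$F=U\gamma_m\cdots\gamma_1\quad\text{on }X,$$

with an orthogonal matrix $U$ and elementary mappings $\gamma_i$. It is *factorable at* $\bar z$ if this holds for some $m$ and some neighborhood $X$ of $\bar z$.

A homeomorphism is *supported in* an open set $O$ if it is the identity outside $O$. By $\mathcal G_m(O)$ we denote the set of compositions of $m$ elementary mappings, each supported in $O$.

Uniformity of constants will be essential. A constant is called *controlled* if it can be chosen to depend only on the dimension and on the constants in the hypotheses at hand. Inside proofs, "factorable" means $m$-factorable with controlled $m$.

We shall use the following facts.

**(F1) Subdivision.** An elementary mapping $\gamma=\mathrm{id}+h$ is a 2-bi-Lipschitz homeomorphism. For every integer $q\ge2$, both $\gamma$ and $\gamma^{-1}$ are compositions of $q$ mappings $\mathrm{id}+h'$ with $\operatorname{Lip}(h')\le1/q$ and $|h'|\le2|h|/q$ pointwise. Indeed, with $\gamma_t=\mathrm{id}+th$ we have $\gamma_{t'}\gamma_t^{-1}=\mathrm{id}+(t'-t)h\gamma_t^{-1}$ and $|h\gamma_t^{-1}|\le2|h|$.

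**(F2) Invariance.** Elementary mappings remain elementary after conjugation by a similarity or composition with a translation. Hence $m$-factorability is preserved by translations of the source and the target, and by rescaling both by the same factor. Compositions and inverses of factorable mappings are factorable. If $0\in X$ and $F(0)=0$, all factors can be chosen to fix $0$.

**(F3) Perturbation.** If $F$ is $L$-bi-Lipschitz on $X$ and $\operatorname{Lip}(F_1-F)\le1/(2L)$ on $X$, then $F_1=\gamma F$ with $\gamma$ elementary. To see this, extend $(F_1-F)F^{-1}$ by Kirszbraun's theorem. Consequently, if all the mappings $(1-t)F+tF_1$, $t\in[0,1]$, are $L$-bi-Lipschitz on $X$, then $F_1F^{-1}$ is factorable on $F(X)$. In particular, the following are factorable: nonsingular matrices (by polar decomposition), bi-Lipschitz changes of one coordinate, and Lipschitz shears $(t,x)\mapsto(t+g(x),x)$.

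**(F4) Flows.** Let $\varphi_t$ be the flow of a Lipschitz vector field $v$. If $|t|\operatorname{Lip}(v)\le1$, Gronwall's inequality gives $\operatorname{Lip}(\varphi_t-\mathrm{id})\le2|t|\operatorname{Lip}(v)$ and $|\varphi_t-\mathrm{id}|\le2|t||v|$ pointwise. Thus, if $v$ vanishes outside $O$, then $\varphi_t\in\mathcal G_m(O)$ for every $t$, with $m$ depending only on $|t|\operatorname{Lip}(v)$.

**(F5) Gluing.** Let $G_i$ be $L$-bi-Lipschitz homeomorphisms supported in disjoint open sets $O_i$. Denote by $\bigsqcup G_i$ the mapping equal to $G_i$ on $O_i$ and to the identity elsewhere. Splitting a segment at boundary points of the $O_i$ shows that $\bigsqcup G_i$ is $L$-bi-Lipschitz, and that it is elementary if all $G_i$ are. Hence $G_i\in\mathcal G_m(O_i)$ for all $i$ implies $\bigsqcup G_i\in\mathcal G_m(\bigcup O_i)$.

**(F6) Pieces.** Let $\Omega$ be a bounded open convex set, and let $G$ be $L$-bi-Lipschitz on $\overline\Omega$ and equal to the identity on $\partial\Omega$. Degree theory and connectedness give $G(\Omega)=\Omega$. Extending $G|_\Omega$ by the identity yields an $L$-bi-Lipschitz homeomorphism, which we call the *piece* of $G$ over $\Omega$.

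## 3 Relations between the regularity conditions

### 3.1 Known relations

Suppose that $F$ is *CD*-regular at $\bar z$, and let $A\in\partial F(\bar z)$. On a small ball around $\bar z$, the Jacobians of the mappings $(1-t)A+tF$, $t\in[0,1]$, lie in one compact convex set of nonsingular matrices. These mappings are therefore uniformly bi-Lipschitz there, and $F$ is factorable at $\bar z$ by (F3). Since elementary mappings are *CD*-regular,

$$CD\text{-regular}\ \Longrightarrow\ CD\text{-decomposable}\iff\text{factorable}\ \Longrightarrow\ \text{Lipschitz invertible}. \tag{3.1}$$

The next two examples illustrate familiar phenomena. The first shows that the two ends of (3.1) differ for affine variational inequalities.

*Example 3.1* Let $\mathcal K\subset\mathbb R^2$ be the cone generated by $(1,2)$ and $(1,-2)$, and let $\Phi(x)=Mx$ with

$$M=\begin{pmatrix}8&3\\-3&-1\end{pmatrix}.$$

In the basis of the two generators, (1.2) is a linear complementarity problem with the $P$-matrix $\left(\begin{smallmatrix}4&0\\24&4\end{smallmatrix}\right)$. Hence $N$ is a bi-Lipschitz homeomorphism. The mean of the orthogonal projections onto the lines of the two generators is $D=\operatorname{diag}(1/5,4/5)$. Thus $\partial N(0)$ contains the singular matrix

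$$MD+I-D=\frac15\begin{pmatrix}12&12\\-3&-3\end{pmatrix}.$$

The second example shows that the last implication in (3.1) cannot be reversed in general.

*Example 3.2* The spiral $F(z)=z\exp(\mathrm i\log|z|)$, $F(0)=0$, is a bi-Lipschitz homeomorphism of $\mathbb C$. An elementary mapping fixing $0$ changes the argument of any point by at most $\pi/6$. If $F$ were factorable at $0$, a continuous branch of $\arg F(t)$ would stay bounded as $t\downarrow0$. Since $\arg F(t)=\log t$, the spiral is not *CD*-decomposable at $0$.

Call a Lipschitz mapping *subanalytic near* $\bar z$ if its graph over some closed ball around $\bar z$ is subanalytic. Our main result is the following.

**Theorem 3.1** *Let $F$ and $F_0$ be Lipschitz mappings from a neighborhood of $\bar z\in\mathbb R^n$ to $\mathbb R^n$. Assume that $F_0$ is subanalytic near $\bar z$, and that the Lipschitz constant of $F-F_0$ on $B(\bar z,r)$ tends to zero with $r$. Then the following are equivalent:*

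(a) *$F$ is Lipschitz invertible at $\bar z$.*

(b) *$F$ is CD-decomposable at $\bar z$.*

(c) *$F$ is factorable at $\bar z$.*

### 3.2 Removable singularities

This subsection does not use subanalyticity. We first show that a locally factorable homeomorphism conjugates flows into globally factorable mappings.

**Lemma 3.1** *Let $G$ be an $L$-bi-Lipschitz homeomorphism of $\mathbb R^n$, let $X\subset\mathbb R^n$, and let $\rho\ge0$ be a 1-Lipschitz function. Suppose that $G$ is $m$-factorable on $B(z,\rho(z))$ for every $z\in X$. Let $\varphi_t$ be the flow of a vector field $v$ which vanishes outside $X$ and satisfies $\operatorname{Lip}(v)\le C$ and $|v|\le C\rho$. Then, for $|t|\le1$,*

$$G\varphi_tG^{-1}\in\mathcal G_{m'}\Big(\bigcup_{z\in X}B(G(z),\rho(z))\Big)$$

*with controlled $m'$.*

*Proof* Put $\eta=2^{-6m}/(4L)$. We claim that if $z\in X$ and $\alpha$ is elementary and supported in $B(z,\eta\rho(z))$, then

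$$G\alpha G^{-1}\in\mathcal G_{m''}\big(B(G(z),\rho(z)/(2L))\big) \tag{3.2}$$

with controlled $m''$.

By (F2), assume that $z=G(z)=0$ and $\rho(z)=1$. By (F1), on $B(0,1)$ the mapping $G$ is an orthogonal matrix $U$ times $6m$ factors $\mathrm{id}+h_i$ with $h_i(0)=0$ and $\operatorname{Lip}(h_i)\le1/6$. Let $\chi$ be a $4L$-Lipschitz cutoff function equal to 1 on $B(0,1/(4L))$ and to 0 outside $B(0,1/(2L))$. The mappings $\mathrm{id}+\chi h_i$ are elementary, and their composition $\Gamma$ satisfies $U\Gamma=G$ on $B(0,\eta)$. Hence $G\alpha G^{-1}=U\Gamma\alpha\Gamma^{-1}U^{-1}$, which gives (3.2).

Now take a maximal set of points $z_i\in X$, with $\rho_i=\rho(z_i)>0$, for which the balls $B(z_i,\eta\rho_i/10)$ are disjoint. The balls $B(z_i,\eta\rho_i/2)$ cover $X\cap\{\rho>0\}$. If $B(z_i,\rho_i/2)$ meets $B(z_j,\rho_j/2)$, then $1/3\le\rho_i/\rho_j\le3$. Comparing volumes, we can therefore split the indices into a controlled number $Q$ of classes so that the balls $B(z_i,\rho_i/2)$ are disjoint within each class. There are also functions $\chi_i$ with values in $[0,1]$, vanishing outside $B_i=B(z_i,\eta\rho_i)$ and summing to 1 on $X\cap\{\rho>0\}$, with a controlled bound on $\rho_i\operatorname{Lip}(\chi_i)$.

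Write $\varphi_t=(\mathrm{id}+h)^q$, where $\mathrm{id}+h=\varphi_{t/q}$. For $l=0,\dots,Q$ let

$$\beta_l=\mathrm{id}+\sum_{i\text{ in the first }l\text{ classes}}\chi_ih.$$

By (F4), $\operatorname{Lip}(h)\le2C/q$ and $|h|\le2C\rho/q$ when $q\ge C$. Thus a controlled $q$ makes $\operatorname{Lip}(\beta_l-\mathrm{id})\le1/8$ for all $l$.

Each $\beta_{l-1}^{-1}\beta_l$ is then elementary and is the identity outside the balls $B_i$ of class $l$. So it has the form $\bigsqcup\alpha_i$, with $\alpha_i$ elementary and supported in $B_i$. Within one class the balls in (3.2) are disjoint, because $G$ is $L$-bi-Lipschitz. By (3.2) and (F5), $G\beta_{l-1}^{-1}\beta_lG^{-1}$ has a factorization of the required kind. It remains to note that $\mathrm{id}+h=(\beta_0^{-1}\beta_1)\cdots(\beta_{Q-1}^{-1}\beta_Q)$. □

In the next lemma $k\in\{0,1\}$, $k<n$, and points are written as $(s,u)\in\mathbb R^k\times\mathbb R^{n-k}$. We set

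$$T_R=\{(s,u):|u|<R\},\qquad\kappa(s,u)=(2s,u).$$

If $k=0$, then $T_R$ is a ball, $\kappa=\mathrm{id}$, and hypothesis (3.3) holds trivially.

**Lemma 3.2** *Let $G$ be an $L$-bi-Lipschitz homeomorphism supported in $T_R$ and $m$-factorable on every ball of radius $\theta R$. Suppose that*

$$E:=\kappa G\kappa^{-1}G^{-1}\in\mathcal G_m(T_R). \tag{3.3}$$

*Then $G\in\mathcal G_{m'}(T_{11R})$, where $m'$ depends only on $n,L,m,\theta$.*

*Proof* We may assume that $R=1$ and $\theta\le1$. Fix $a\in\mathbb R^{n-k}$ with $|a|=4$, and consider the similarity

$$\sigma(s,u)=\big(s/2,\ a+(u-a)/2\big).$$

The sets $\sigma^i(T_1)$ lie in the disjoint regions $3\cdot2^{-i}<|u-a|<5\cdot2^{-i}$. Put

$$\tilde G=\bigsqcup_{i\ge0}\sigma^iG\sigma^{-i},\qquad\tilde E=\bigsqcup_{i\ge1}\sigma^iE\sigma^{-i}.$$

By (F2) and (F5), $\tilde G$ is $L$-bi-Lipschitz and $\tilde E\in\mathcal G_m(T_{11})$. Let $\rho(s,u)=\theta|u-a|/20$. A ball $B(z,\rho(z))$ meets at most one of the sets $\sigma^i(T_1)$, and if it meets the $i$-th, its radius is at most $2^{-i}\theta$. Hence $\tilde G$ is $m$-factorable on every such ball.

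Let $\chi$ be a Lipschitz cutoff function equal to 1 on $[0,5]$ and to 0 on $[6,\infty)$. Let $\delta$ be the time-$\log2$ map of the vector field $(0,\chi(|u-a|)(a-u))$. On the region $|u-a|\le5$, in which $\tilde G$ is supported, $\delta=\sigma\kappa$. Since $\sigma$ and $\kappa$ commute,

$$\delta\tilde G\delta^{-1}=\bigsqcup_{i\ge1}\sigma^iEG\sigma^{-i}=\tilde EG^{-1}\tilde G.$$

Therefore

$$G=(\tilde G\delta\tilde G^{-1})\,\delta^{-1}\tilde E.$$

Apply Lemma 3.1, with $X=\{|u-a|\le6\}$, to the first factor, and (F4) to the second. □

For $k=1$ we now remove hypothesis (3.3).

**Lemma 3.3** *Let $n\ge2$, let $J\subset\mathbb R$ be an open interval, and let $G:J\times\mathbb R^{n-1}\to\mathbb R^n$ be $L$-bi-Lipschitz and equal to the identity for $|u|\ge1$. Suppose that $G$ is $m$-factorable on every ball of radius $\theta$ in its domain. Then there are controlled $m'$, $R$ and a mapping $\Gamma\in\mathcal G_{m'}(T_R)$ such that $\Gamma(s,u)=G(s,u)$ whenever $[s-R,s+R]\subset J$.*

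*Proof* Assume that $\theta\le1$. Call a mapping *uniform* if it is bi-Lipschitz with a controlled constant and factorable on all balls of a controlled radius. Compositions and inverses of uniform mappings are uniform, away from the boundaries of their domains.

*Step 1: mappings that are already cut.* Let $H$ be a uniform homeomorphism supported in $T_R$ and equal to the identity on the slabs $|s-jP|\le1$, $j\in\mathbb Z$. Here $R$ and $P\ge1$ are controlled. The pieces of $H$ over the sets $(jP,(j+1)P)\times B(0,R+1)$ are uniform. By Lemma 3.2 with $k=0$, each piece is a composition of a controlled number of elementary mappings supported in a ball of controlled radius around $(jP,0)$.

These balls are disjoint when $j$ runs over a residue class modulo a suitable controlled integer. By (F5), $H\in\mathcal G_{m'}(T_{R'})$ with controlled $m'$ and $R'$.

*Step 2: periodic mappings.* Let $H$ be a uniform homeomorphism supported in $T_1$. Suppose that it commutes with the translation $s\mapsto s+P$, where $P$ is controlled, and moves no point by more than $P/4-1$. We prove the same conclusion as in Step 1.

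Let $v$ be a $2P$-periodic 1-Lipschitz function with $v(s)=s$ for $|s|\le P/2$. Let $\mu$ be the time-$\log2$ map of the field $(\chi(|u|)v(s),0)$, where the cutoff $\chi$ equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Then $\mu=\kappa$ on $T_1\cap\{|s|\le P/4\}$. It follows that the uniform homeomorphism

$$E_1=\kappa H\kappa^{-1}\mu H^{-1}\mu^{-1}$$

is the identity for $|s|\le1$. It is supported in $T_1$ and commutes with translation by $2P$, so Step 1 applies to it. Moreover,

$$\kappa H\kappa^{-1}H^{-1}=E_1\,\mu\,(H\mu^{-1}H^{-1}).$$

By (F4) and Lemma 3.1 with constant $\rho$, the last two factors belong to $\mathcal G_{m'}(T_3)$ with controlled $m'$. Thus $H$ satisfies (3.3) with controlled constants, and Lemma 3.2 applies.

*Step 3: making $G$ periodic near one cross-section.* Every point of the domain is within distance 1 of a fixed point. Hence $G$ and $G^{-1}$ move points by at most $D=L+1$. Put $P=40D$, and suppose that $[-3P,3P]\subset J$. Then $G^{-1}$ is defined for $|s|\le2P$.

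Let $\tau$ be the translation by $P$ in $s$. Let $\beta$ act on $s$ alone, as $s\mapsto s+P$ for $s\le-30D$, as the identity for $s\ge30D$, and affinely in between. Define

$$G_1=G\,(\beta G^{-1}\beta^{-1})\,(\tau G\tau^{-1})\qquad\text{for }-8D\le s\le P+8D.$$

Since $\beta$ is 1-Lipschitz, each of the three factors moves points by at most $D$. For $|s|\le8D$ the last two factors cancel, so $G_1=G$. For $|s-P|\le8D$ the first two cancel, so $G_1=\tau G\tau^{-1}$. Thus $G_1$ extends to a mapping $H$ of $\mathbb R^n$ commuting with $\tau$.

Two points at distance at most $8D$ lie in a common translate of the domain of $G_1$ by a power of $\tau$. For more distant points we have the bound $|H-\mathrm{id}|\le3D$. So $H$ is bi-Lipschitz, and it is a uniform homeomorphism supported in $T_1$. By Step 2, $H\in\mathcal G_{m_1}(T_{R_1})$ with controlled $m_1$ and $R_1$.

By (F1) we may assume that the factors $\mathrm{id}+h_i$ of $H$ satisfy $\operatorname{Lip}(h_i)\le1/4$, and hence $|h_i|\le R_1/4$. Multiply each $h_i$ by a $(1/R_1)$-Lipschitz cutoff function of $s$ which equals 1 for $|s|\le1+m_1R_1$ and vanishes for $|s|\ge1+(m_1+1)R_1$. The new factors are elementary and are supported in a part of $T_{R_1}$ of controlled length. Their composition equals $G$ for $|s|\le1$.

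*Step 4: cutting $G$.* Apply Step 3 around every level $s=jP'$ for which $[jP'-3P,jP'+3P]\subset J$. Choose the controlled spacing $P'$ so large that the resulting supports are disjoint. Gluing gives $\Gamma_1\in\mathcal G_{m_1}(T_{R_1})$ such that $\Gamma_1^{-1}G$ is the identity on the corresponding slabs $|s-jP'|\le1$.

Glue the pieces of $\Gamma_1^{-1}G$ between consecutive slabs into a homeomorphism $\Gamma_2$. Step 1 applies to $\Gamma_2$, and $G=\Gamma_1\Gamma_2$ between any two of the slabs. □

We can now remove a singular point. The parameter $r$ allows the singularity to be spread over a small ball. The constants do not depend on $r$.

**Proposition 3.1** *Let $n\ge2$, $0\le r<1$, $0<\theta<1$, and let $F:B(0,2)\to\mathbb R^n$ be $L$-bi-Lipschitz. Suppose that*

(i) *$F$ is $m$-factorable on $B(z,\theta\max\{|z|,r\})$ for every $z\in B(0,1)$;*

(ii) *for some unit vector $e$, $F$ is $m$-factorable on the truncated cone*
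$$\big\{z:\ r<|z|<1,\ \big|z/|z|-e\big|<\theta\big\}.$$

*Then $F$ is $m'$-factorable on $B(0,\theta')$, where $m'$ and $\theta'>0$ depend only on $n,L,m,\theta$.*

The spiral of Example 3.2 satisfies (i) with $r=0$, so (ii) cannot be omitted.

*Proof* If $r$ exceeds a positive controlled constant, the assertion follows from (i) at $z=0$. We may therefore take $r$ as small as needed.

Composing $F$ with the inverse of the factorization in (ii), we make it the identity on the truncated cone. After conjugation by a rotation, $e=-e_n$, where $e_n$ is the last coordinate vector.

The Lipschitz vector field $|z|e_n-z_nz/|z|$ is tangent to the spheres around $0$ and moves every direction other than $-e_n$ toward $e_n$. Conjugate $F$ by its flow for a controlled time. By (F4) this does not affect factorability, and (i) persists with controlled constants. We may thus assume that

$$F=\mathrm{id}\ \text{ on }\{r<|z|<1\}\setminus\Lambda,\qquad\Lambda=\{(z',z_n):|z'|<z_n\}.$$

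Denote the new bi-Lipschitz constant again by $L$. Let $4Lr<|z|<1/(4L)$. Comparing $z$ with fixed points of norms $|z|$ and $|z|/(4L)$ gives

$$|z|/(2L)\le|F(z)|\le(2L+1)|z|. \tag{3.4}$$

In particular $r<|F(z)|<1$. By injectivity, $z\in\Lambda$ then implies $F(z)\in\Lambda$.

The diffeomorphism $\Theta(z)=(\log z_n,z'/z_n)$ of the upper half-space onto $\mathbb R\times\mathbb R^{n-1}$ takes $\Lambda$ to $T_1$ and converts dilations into translations. Let $J=(\log(4Lr),-\log(12L))$, with $\log0=-\infty$. On $J\times\mathbb R^{n-1}$ put $G=\Theta F\Theta^{-1}$ for $|u|\le2$, and $G=\mathrm{id}$ for $|u|\ge1$. The two definitions agree where both apply.

By (3.4), $G$ moves points by a controlled distance. After a dilation, any part of $T_2$ of controlled length corresponds to a fixed compact subset of the half-space. It follows from this and from (i) that $G$ satisfies the hypotheses of Lemma 3.3 with controlled constants. Let $\Gamma\in\mathcal G_{m'}(T_R)$ be the mapping given by that lemma.

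Subdivide the factors of $\Gamma$ so that each factor $\gamma$ has $\operatorname{Lip}(\gamma-\mathrm{id})\le\varepsilon$, and hence $|\gamma-\mathrm{id}|\le\varepsilon R$. We have $(\Theta^{-1})'(s,u)=\exp(s)M(u)$, where $M(u)$ is a nonsingular matrix depending smoothly on $u$. By the chain rule, the Jacobian of $\Theta^{-1}\gamma\Theta$ is $I+O(\varepsilon)$ almost everywhere, with a controlled constant. Extended by the identity, this mapping is locally Lipschitz off the origin and continuous at the origin. So it is elementary for a controlled $\varepsilon$.

Thus $\Gamma_0=\Theta^{-1}\Gamma\Theta$, extended by the identity, is factorable on $\mathbb R^n$. For a controlled $C$ it agrees with $F$ on the shell $Cr<|z|<1/C$. Indeed, inside the cone $\Theta^{-1}(T_R)$ this follows from Lemma 3.3, and outside that cone both mappings are the identity.

If $r=0$, the proof is complete. Otherwise we may assume that $r<1/(4C^2)$. By (i), the piece of $\Gamma_0^{-1}F$ over $B(0,2Cr)$ is factorable on all balls whose radius is a controlled multiple of $r$. By Lemma 3.2 with $k=0$, it is factorable on $\mathbb R^n$. Hence $F$ is factorable on $B(0,1/C)$. □

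### 3.3 The remaining relation

From now on, *definable* means globally subanalytic. Semialgebraic sets and compact subanalytic sets are definable. Definable sets form an o-minimal structure, and we use $C^1$ cell decomposition and the uniform bound on the number of connected components in a definable family [4].

We also use the following covering estimate [19, Chaps. 3–5]. In a definable family of subsets of the unit ball, a member of dimension at most $l$ meets at most $Cq^l$ cubes of the grid with mesh $1/q$. Here $C$ depends only on the family.

The next lemma supplies hypothesis (ii) of Proposition 3.1.

**Lemma 3.4** *Let $n\ge2$. For a definable family of $L$-bi-Lipschitz mappings $F:B(0,1)\to\mathbb R^n$, $B(0,1)\subset\mathbb R^n$, there are $\nu$, $m$ and $\theta>0$ with the following property. For every member there exist $0=t_0<\dots<t_l=1/4$, $l\le\nu$, and unit vectors $a_i$ such that $F$ is $m$-factorable on each set*

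$$\big\{z:\ 2t_i<|z|<t_{i+1},\ \big|z/|z|-a_i\big|<\theta\big\}.$$

*Proof* Partition the matrices $A$ with $\|A\|,\|A^{-1}\|\le L$ into finitely many semialgebraic classes of diameter at most $1/(2L)$. Let $Z$ be the set of points having no neighborhood on which $F$ is $C^1$ with $F'$ in a single class. By cell decomposition, $\dim Z<n$. Hence the sets

$$Z_t=\{u\in\mathbb R^{n-1}:|u|<1,\ t(u,1)\in Z\},\qquad0<t<1/4,$$

have dimension at most $n-2$, except for finitely many $t$. By the covering estimate there is a grid, depending only on the family, such that each nonexceptional $Z_t$ misses an open grid cube contained in the unit ball.

For each cube, the set of those $t$ for which it is missed has a uniformly bounded number of components. So $(0,1/4)$ splits into a uniformly bounded number of intervals $(t_i,t_{i+1})$, on each of which a fixed cube $Q_i$ is missed.

On the convex set $\{t(u,1):u\in Q_i,\ t_i<t<t_{i+1}\}$, the Jacobian $F'$ stays in one class. Thus $\operatorname{Lip}(F-A)\le1/(2L)$ there for a matrix $A$ of that class, and (F3) applies. This convex set contains a truncated cone of the stated form. □

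Hypothesis (i) will come from an induction on the dimension, based on the following structure.

**Definition 3.1** Let $F$ be Lipschitz on an open ball $B\subset\mathbb R^n$. A *Lipschitz stratification of $F$ with constant $C$* is a chain of relatively closed sets $\emptyset=S^{-1}\subset S^0\subset\dots\subset S^n=B$ with two properties.

1. Each stratum $S^i\setminus S^{i-1}$ is empty or is an $i$-dimensional $C^1$ submanifold on which $F$ is $C^1$.
2. Put $d_i(z)=\operatorname{dist}(z,S^{i-1}\cup\partial B)$. For every $z\in S^i\setminus S^{i-1}$ and every unit vector $v$ tangent to the stratum at $z$, there is a vector field $V$ on $B$, tangent to all strata, such that $V(z)=v$ and both $V$ and $F'V$ are $(C/d_i(z))$-Lipschitz.

Here $F'V$ is computed along the strata. By uniqueness of solutions of Lipschitz differential equations, every trajectory of such a field stays in one stratum.

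**Lemma 3.5** *A definable Lipschitz mapping on the closed unit ball has a definable Lipschitz stratification on the open ball.*

*Proof* We use the theorem of Parusiński [15, Sect. 1]. It states that a compact subanalytic set $X$ has a filtration by closed subanalytic sets $X^i$, with each $X^i\setminus X^{i-1}$ empty or a smooth $i$-dimensional submanifold, and a constant $C$ with the following property. Let $Y$ be compact, with $X^{i-1}\subset Y\subset X^i$. Then every vector field on $Y$ that is tangent to the strata, $\lambda$-Lipschitz and bounded by $\mu$ extends to a $C(\lambda+\mu)$-Lipschitz field on $X^i$ tangent to the strata. Repeating the extension and enlarging $C$, we obtain such a field on $X$.

Apply this to the graph $X$ of the mapping. The projection of $X$ onto the ball is bi-Lipschitz, so the strata project onto submanifolds on which the mapping is $C^1$. For the second property, take $Y=X^{i-1}\cup\{(z,F(z))\}$, and the field equal to $0$ on $X^{i-1}$ and to $(v,F'v)$ at $(z,F(z))$. □

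**Proposition 3.2** *Consider a definable family of $L$-bi-Lipschitz mappings $F$ from the unit ball of $\mathbb R^n$ to $\mathbb R^n$, equipped with a definable family of Lipschitz stratifications with constant $C$. Then there are $m$ and $\theta>0$ such that every member is $m$-factorable on $B(0,\theta)$.*

*Proof* In this proof, controlled constants may depend on the family. We use induction on $n$. For $n=1$ the mappings are monotone, and (F3) applies.

Let $n\ge2$. Enlarge the family by the restrictions of its members to all smaller balls, translated and rescaled to the unit ball. This preserves definability, $L$ and $C$.

*Step 1: points on strata of positive dimension.* We show that, for a controlled $\theta_1\in(0,1)$,

$$F\text{ is factorable on }B(z_0,\theta_1d_i(z_0))\quad\text{whenever }z_0\in S^i\setminus S^{i-1},\ i\ge1. \tag{3.5}$$

Normalize so that $z_0=0$ and $d_i(z_0)=1$. Choose a unit tangent vector $v$ and a field $V$ as in Definition 3.1, with flow $\varphi_t$. Put $W=F'V$ and $w=W(0)$, so that $1/L\le|w|\le L$. For $x\in H=v^\perp$ and $|t|,|x|<\lambda$, define

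$$\alpha(tv+x)=\varphi_t(x),\qquad\hat F(tv+x)=F(x)+tw.$$

At the point $tv+x$,

$$\alpha-\mathrm{id}=\int_0^t\big(V(\varphi_\tau(x))-v\big)\,d\tau,\qquad F\alpha-\hat F=\int_0^t\big(W(\varphi_\tau(x))-w\big)\,d\tau.$$

Both differences are $O(\lambda)$-Lipschitz. Fix $\lambda$ small, depending only on $L$ and $C$. By (F3), $\alpha$ is the restriction of an elementary mapping, $\hat F$ is $4L$-bi-Lipschitz, and $F\alpha=\gamma\hat F$ with $\gamma$ elementary. We also have $\langle V,v\rangle\ge1/2$ on $B(0,\lambda)$.

Let $\pi$ be the orthogonal projection onto $w^\perp$. On the ball $B'=H\cap B(0,\lambda/(2L^2))$ write $F=f+gw$, where $f=\pi F$ and $\operatorname{Lip}(g)\le L^2$. For $x,x'\in B'$ we have

$$f(x)-f(x')=\hat F(x)-\hat F\big(x'+(g(x)-g(x'))v\big).$$

Hence $f$ is $4L$-bi-Lipschitz.

We claim that the sets $\Sigma^l=S^{l+1}\cap B'$ form a Lipschitz stratification of $f$ with a controlled constant. Since $V$ is tangent to all strata and transversal to $H$, the set $S^0$ misses $B'$, and the other strata meet $B'$ transversally. This gives the first property.

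For the second, let $x\in\Sigma^l\setminus\Sigma^{l-1}$ and $d=\operatorname{dist}(x,\Sigma^{l-1}\cup\partial B')$, the boundary being taken in $H$. Since $\alpha$ is 2-bi-Lipschitz, fixes $B'$, and is built from a flow preserving the strata, we have $d_{l+1}(x)\ge d/4$. A unit vector tangent to $\Sigma^l$ at $x$ therefore extends to a field $Y$, tangent to the strata of $F$, for which $Y$ and $F'Y$ are $(4C/d)$-Lipschitz. After multiplication by a cutoff function equal to 1 at $x$ and vanishing outside $B(x,d)$, both are $O(1/d)$-Lipschitz and bounded by a controlled constant. On $B'$ put

$$Y_1=Y-bV,\qquad b=\langle Y,v\rangle/\langle V,v\rangle.$$

This field is tangent to $H$ and to the strata, and $Y_1(x)=Y(x)$. Both $Y_1$ and $f'Y_1=\pi(F'Y-bW)$ are $O(1/d)$-Lipschitz. The claim follows.

Let the member of the family, the point $z_0$, the vector $v$, and the isometries of $H$ and $w^\perp$ with $\mathbb R^{n-1}$ vary. The rescaled mappings $f$, with their stratifications, then form a definable family. By the induction hypothesis, $f$ is factorable on a ball of controlled radius around $0$.

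Finally, $\hat F(tv+x)=f(x)+(t+g(x))w$ is the composition of a shear, of $\mathrm{id}_{\mathbb R}\times f$, and of a linear mapping. So $F=\gamma\hat F\alpha^{-1}$ is factorable on a ball of controlled radius around $0$. This proves (3.5).

*Step 2: points outside $S^0$.* Let $z\notin S^0$ and $\eta=\theta_1/4$. We have $d_1(z)\ge\dots\ge d_{n+1}(z)=0$. Let $i\ge1$ be the least index with $d_{i+1}(z)<\eta d_i(z)$. Then $d_i(z)\ge\eta^{n-1}d_1(z)$, and there is $z_0\in S^i\setminus S^{i-1}$ with $|z-z_0|<\eta d_i(z)$. The ball in (3.5) contains $B(z,\eta d_i(z))$. Hence

$$F\text{ is factorable on }B(z,\eta^nd_1(z)). \tag{3.6}$$

*Step 3: the points of $S^0$.* The cardinality of $S^0$ is bounded over the family. We prove the proposition for members with $|S^0|\le j$ by induction on $j$. For $j=0$ it follows from (3.6).

Let $j\ge1$, and suppose first that $0\in S^0$. For $0<|z|<1/2$, the ball $B(z,|z|)$ contains at most $j-1$ points of $S^0$. Thus, with a controlled $\theta_2$,

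$$F\text{ is factorable on }B(z,\theta_2|z|),\qquad0<|z|<1/2. \tag{3.7}$$

Take the numbers $t_i$ from Lemma 3.4. We show successively that $F$ is factorable on $B(0,c_it_i)$ with controlled $c_i>0$. For $i=0$ there is nothing to prove. The passage from $i$ to $i+1$ is immediate if $2t_i\ge t_{i+1}$.

Otherwise rescale by $t_{i+1}$ and apply Proposition 3.1 with $r=2t_i/t_{i+1}$. Hypothesis (ii) is given by Lemma 3.4. Hypothesis (i) follows from factorability on $B(0,c_it_i)$ at the points with $|z|<c_it_i/2$, and from (3.7) at the other points. After at most $\nu$ steps, $F$ is factorable on $B(0,\theta_3)$ with controlled $\theta_3\in(0,1)$.

Now consider an arbitrary member with $|S^0|\le j$. If $S^0$ contains a point $z_0\in B(0,\theta_3/4)$, apply the case just proved to $B(z_0,1/2)$. This gives factorability on $B(0,\theta_3/4)$. If there is no such point, apply (3.6) at $z=0$. □

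*Proof of Theorem 3.1* By (3.1), it suffices to derive (c) from (a). If (a) holds, then $F_0$ is bi-Lipschitz on a closed ball around $\bar z$. By Lemma 3.5 and Proposition 3.2, applied to a family with one member, $F_0$ is factorable at $\bar z$. By (F3), so is $F$. □

## 4 Variational inequalities and global homeomorphisms

Let $\bar x$ solve (1.2), and let $\Phi$ be strictly differentiable at $\bar x$. Put $\Phi_0(x)=\Phi(\bar x)+\Phi'(\bar x)(x-\bar x)$. Following Robinson [16], $\bar x$ is *strongly regular* if, for all $y$ near $0$, problem (1.2) with $\Phi_0-y$ in place of $\Phi$ has a unique solution near $\bar x$, and this solution is Lipschitz in $y$.

**Theorem 4.1** *Let $\mathcal K$ be closed, convex and subanalytic, and let $\Phi$ be strictly differentiable at a solution $\bar x$ of (1.2). Then $\bar x$ is strongly regular if and only if the normal map (1.3) is CD-decomposable at $\bar z=\bar x-\Phi(\bar x)$.*

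*Proof* Let $N_0$ be the normal map associated with $\Phi_0$. The formulas $x=\Pi(z)$ and $z=x+y-\Phi_0(x)$ give a one-to-one correspondence between the solutions of the perturbed linearized problem and those of $N_0(z)=y$. Both formulas are Lipschitz. Hence strong regularity is equivalent to Lipschitz invertibility of $N_0$ at $\bar z$.

Near $\bar z$, the mapping $\Pi$ is the projection onto the compact subanalytic set $\mathcal K\cap\overline{B(\bar x,1)}$. So $N_0$ is subanalytic near $\bar z$. By strict differentiability, the Lipschitz constant of $N-N_0$ on $B(\bar z,r)$ tends to zero with $r$. In particular, $N$ is Lipschitz invertible at $\bar z$ exactly when $N_0$ is. Apply Theorem 3.1. □

This covers polyhedra, second-order and semidefinite cones, and their products. For a box, one factor suffices by [8]. Example 3.1 shows that one factor does not suffice in general.

We turn to global factorization.

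**Theorem 4.2** *Let $F$ be a semialgebraic, or more generally a globally subanalytic, bi-Lipschitz homeomorphism of $\mathbb R^n$. For every $\varepsilon>0$ there are an orthogonal matrix $U$ and mappings $\gamma_1,\dots,\gamma_m$ with $\operatorname{Lip}(\gamma_i-\mathrm{id})\le\varepsilon$ such that*

$$F=U\gamma_m\cdots\gamma_1\quad\text{on }\mathbb R^n.$$

*In particular, for every $\varepsilon>0$, $F$ is a finite composition of $(1+\varepsilon)$-bi-Lipschitz homeomorphisms.*

*Proof* Assume that $F(0)=0$, and let $\iota(z)=z/|z|^2$. Since

$$|\iota(z)-\iota(z')|=\frac{|z-z'|}{|z||z'|},$$

the mapping $\iota F\iota$, extended by $0\mapsto0$, is bi-Lipschitz. It is also definable. By Theorem 3.1, (F1) and (F2), near $0$ it equals $U\gamma_m\cdots\gamma_1$, where $\gamma_i(0)=0$ and $\operatorname{Lip}(\gamma_i-\mathrm{id})\le\delta$, with $\delta$ as small as we wish.

The Jacobian $\iota'$ is smooth and homogeneous off the origin, and $|\gamma_i(z)-z|\le\delta|z|$. By the chain rule, the Jacobian of $\iota\gamma_i\iota$ is $I+O(\delta)$ almost everywhere. So these mappings are elementary for small $\delta$. Since $U$ commutes with $\iota$, the mapping $F$ agrees outside a ball with a homeomorphism $\Gamma$ that is factorable on $\mathbb R^n$.

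The homeomorphism $\Gamma^{-1}F$ is supported in a ball, and it is factorable at every point by Theorem 3.1. By compactness, it is factorable on all balls of some fixed radius with a fixed number of factors. Lemma 3.2 with $k=0$, followed by (F1), completes the proof. □

One consequence is that such homeomorphisms can be smoothed with uniformly nonsingular Jacobians in every dimension. For planar piecewise affine homeomorphisms, see [12].

**Corollary 4.1** *Under the assumptions of Theorem 4.2, $F$ is the uniform limit of $C^\infty$ diffeomorphisms $F_j$ for which $\|F_j'(z)\|$ and $\|F_j'(z)^{-1}\|$ are bounded uniformly in $j$ and $z$.*

*Proof* Write $F=U\gamma_m\cdots\gamma_1$ with elementary $\gamma_i=\mathrm{id}+h_i$, and mollify each $h_i$. The resulting factors are smooth and elementary, and they converge uniformly to the $\gamma_i$. Their compositions are $2^m$-bi-Lipschitz. □

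To summarize, for subanalytic Lipschitz mappings the relations at a point are

$$CD\text{-regular}\ \Longrightarrow\ CD\text{-decomposable}\iff\text{factorable}\iff\text{Lipschitz invertible}.$$

The first implication is strict by Example 3.1, and the last equivalence fails for general Lipschitz mappings by Example 3.2. These are existence results. The proof gives no practical estimate of the number of factors, and because of the infinite repetition in Lemma 3.2, it does not produce subanalytic factors.
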